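\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{A short proof of the consistency and asymptotic normality of the
normalized discrete associated-kernel estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A discrete associated-kernel estimator must usually be divided by its total
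mass to become a probability mass function. According to Esstafa, Kokonendji
and Som\'e, this mass tends to 1 in mean square under uniform moment
conditions on the kernel, and the normalized estimator is consistent and
asymptotically normal. We derive these results from one deterministic
comparison with the empirical frequencies, whose proof needs only Markov's
inequality and the bound $\sum_{k\geq1}k^{-2}\leq2$. The limit theorems then
reduce to those for a binomial proportion. The hypotheses are unchanged, and
consistency is obtained almost surely. A few examples show the role of the
hypotheses.
\end{abstract}

\section{Introduction}\label{sec:Intro}

Discrete associated kernels smooth the observed frequencies of a sample in
order to estimate its probability mass function (pmf) $f$ on a discrete set
$\T\subseteq\mathbb{R}$, which may be infinite. Early examples are due to
\citet{AA76} and \citet{WvR81}. They were followed by the triangular kernels
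\citep{KSZ07}, the binomial kernel \citep{KSK11} and the CoM-Poisson kernel
\citep{HSF20}. We work in the setting of \citet{EKS22}, which we now recall.

\begin{definition}\label{def:DAK}
For each target $x\in\T$ and bandwidth $h>0$, let $Z_{x,h}$ be a random
variable with pmf $K_{x,h}$ on a discrete set
$\mathbb{S}_x\subseteq\mathbb{R}$, and put $K_{x,h}=0$ outside
$\mathbb{S}_x$. This family is a discrete associated kernel of second order
if, for every $x\in\T$,
\begin{equation}\label{DAK}
x\in\mathbb{S}_x,\qquad \lim_{h\to0}\E(Z_{x,h})=x,\qquad
\lim_{h\to0}\Var(Z_{x,h})=0.
\end{equation}
\end{definition}

Throughout, ``discrete'' has the meaning that \citet{EKS22} give it in
Step~1 of the proof of their Proposition~2.1: there is a constant $\alpha>0$
such that
\begin{equation}\label{sep}
|z-x|\geq\alpha\quad\text{for all }x\in\T\text{ and }
z\in(\T\cup\mathbb{S}_x)\setminus\{x\}.
\end{equation}
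For sets of integers one can take $\alpha=1$. For finite $\T$, (\ref{sep})
says only that each $x$ is isolated in $\mathbb{S}_x$. Example~\ref{ex:sep}
shows that the results are false without this convention.

Given independent observations $X_1,X_2,\ldots$ with pmf $f$ and positive
bandwidths $h_n\to0$, the non-normalized estimator, its total mass and the
normalized estimator are
\begin{equation*}
\widetilde f_n(x)=\frac1n\sum_{i=1}^nK_{x,h_n}(X_i),\qquad
C_n=\sum_{x\in\T}\widetilde f_n(x),\qquad
\widehat f_n(x)=\frac{\widetilde f_n(x)}{C_n}.
\end{equation*}
The mass $C_n$ need not equal 1, because $K_{x,h}(z)$ sums to 1 over $z$,
whereas $C_n$ involves its sum over $x$.

\citet{AK09} established the pointwise consistency and asymptotic normality
of $\widetilde f_n$. \citet{KV16} studied discrete associated-kernel
estimators in total variation by means of concentration inequalities.
\citet{EKS22}, who cite Theorem~2.1 of that paper as a precursor of their
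result on $C_n$, gave the limit theorems for $\widehat f_n$ considered here.
They expand $\E(C_n-1)^2$ into a squared bias, a sum of variances and a double
sum of covariances, and estimate each part. They then use the theorem of
\citet{AK09} for consistency and Lindeberg's theorem for normality. Theirs is
the only proof under these hypotheses that we know of; our comments and
numbering refer to its arXiv text.

In this note we instead compare $\widehat f_n$, sample by sample, with the
empirical frequencies
\begin{equation*}
f_{0,n}(x)=\frac1n\sum_{i=1}^n\mathbf{1}_{\{X_i=x\}},\qquad x\in\T.
\end{equation*}
Viewing a discrete smoother as a perturbation of $f_{0,n}$ is an old idea. It
is familiar for explicit kernels \citep{WvR81,OLR06}, and \citet{SK17}
describes it as the principle behind associated kernels. What we add is that
the moment conditions alone make the comparison uniform over all samples,
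normalization included, even on an infinite support. As a result, no bias,
variance or covariance of the kernel estimator has to be computed, no
triangular array appears, and no earlier result on kernel estimators is used.
Section~\ref{sec:Results} contains the statements and some examples, and
Section~\ref{sec:Proofs} contains the proofs, which do not depend on the
examples.

\section{Results and illustrations}\label{sec:Results}

Statements \ref{prop:key} to \ref{th:norm} below contain those of
\citet{EKS22} with the same numbers. Their first hypothesis is a uniform
version of (\ref{DAK}):
\[
\mathbf{(A1)}\!:\quad x\in\mathbb{S}_x,\qquad
\sup_{x\in\T}|\E(Z_{x,h_n})-x|\to0,\qquad
\sup_{x\in\T}\Var(Z_{x,h_n})\to0.
\]
We summarize the kernel by the non-random number
\begin{equation}\label{eps}
\varepsilon_n=\frac1{\alpha^2}\sup_{x\in\T}\E\big[(Z_{x,h_n}-x)^2\big]
=\frac1{\alpha^2}\sup_{x\in\T}
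\Big[\Var(Z_{x,h_n})+\{\E(Z_{x,h_n})-x\}^2\Big],
\end{equation}
which tends to 0 under $\mathbf{(A1)}$. Everything follows from the next
proposition.

\begin{proposition}\label{prop:key}
If $\varepsilon_n<1$ then, for all values of $X_1,\ldots,X_n$ in $\T$,
\begin{equation}\label{boundC}
1-\varepsilon_n\leq C_n\leq1+4\varepsilon_n
\end{equation}
and
\begin{equation}\label{boundf}
\sup_{x\in\T}\big|\widehat f_n(x)-f_{0,n}(x)\big|\leq5\varepsilon_n.
\end{equation}
In particular, $\mathbf{(A1)}$ implies that $\E[(C_n-1)^2]\to0$.
\end{proposition}

Note that (\ref{boundC}) also shows $\widehat f_n$ to be well defined for all
large $n$ under $\mathbf{(A1)}$.

\begin{theorem}[Consistency]\label{th:cons}
Assume $\mathbf{(A1)}$. For every $x\in\T$, $\widehat f_n(x)\to f(x)$ almost
surely, and hence in probability.
\end{theorem}

On a finite support, uniformity in the target need not be assumed.

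\begin{corollary}[Uniform consistency]\label{cor:unif}
If $\T$ is finite and (\ref{DAK}) holds, then
$\sup_{x\in\T}|\widehat f_n(x)-f(x)|\to0$ almost surely, and hence in
probability.
\end{corollary}

The second hypothesis of \citet{EKS22} adds a rate to the first:
\[
\mathbf{(A2)}\!:\quad x\in\mathbb{S}_x,\quad
\sup_{x\in\T}|\E(Z_{x,h_n})-x|=\mathcal{O}(h_n),\quad
\sup_{x\in\T}\Var(Z_{x,h_n})=\mathcal{O}(h_n).
\]

\begin{theorem}[Asymptotic normality]\label{th:norm}
Assume $\mathbf{(A2)}$ and $\sqrt n\,h_n\to0$. For every $x\in\T$,
\[
\sqrt n\,\big\{\widehat f_n(x)-f(x)\big\}
\xrightarrow[n\to\infty]{\mathcal{D}}
\mathcal{N}\big(0,\,f(x)\{1-f(x)\}\big),
\]
where the convergence is in distribution and $\mathcal{N}(0,0)$ is the point
mass at $0$.
\end{theorem}

We end this section with four illustrations of the hypotheses.

\begin{example}[The bandwidth condition]
Take the kernel of \citet{AA76} on $\T=\{0,1\}$, that is, $K_{x,h}(x)=1-h$ and
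$K_{x,h}(1-x)=h$. With $\alpha=1$ we have $\varepsilon_n=h_n$, $C_n=1$ and
\[
\widehat f_n(0)-f_{0,n}(0)=h_n\{1-2f_{0,n}(0)\}.
\]
So the order of (\ref{boundf}) is attained. If $\sqrt n\,h_n\to c>0$, the
normal limit at $x=0$ has mean $c\{1-2f(0)\}$. The condition
$\sqrt n\,h_n\to0$ therefore cannot be relaxed to $h_n=\mathcal{O}(n^{-1/2})$.
\end{example}

\begin{example}[Summing over the targets]
On $\T=\mathbb{N}$, let $Z_{x,h}$ equal $0$ with probability $h$ and $x$
otherwise. Then $\sup_x\mathbb{P}(Z_{x,h_n}\neq x)\to0$, and yet $C_n=\infty$
as soon as the value $0$ is observed. This kernel violates $\mathbf{(A1)}$.
However, the proof of Proposition~2.1 in \citet{EKS22} uses $\mathbf{(A1)}$
only through $\sup_x\mathbb{P}(Z_{x,h_n}\neq x)\to0$, and then sums uniform
limits over $\T$. For infinite $\T$ that argument thus needs a further
estimate. Inequality (\ref{column}) below provides one.
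\end{example}

\begin{example}[The meaning of ``discrete'']\label{ex:sep}
Condition (\ref{sep}) cannot be replaced by the absence of accumulation
points. For $k\geq1$, let $B_k$ consist of $4^k$ points of $[k,k+2^{-k}]$, one
of which is $k$. Let $\T=\bigcup_kB_k$, and let $f$ be a positive pmf on $\T$
with $f(k)=1/(2k^2)$ for all $k$. For $x\in B_k$ and $h\leq1/2$, let $Z_{x,h}$
equal $k$ with probability $p$ and $x$ otherwise, where $p=1/2$ if
$2^{-k}\leq h$ and $p=h$ if not. Then
\[
\E[(Z_{x,h}-x)^2]\leq\E|Z_{x,h}-x|\leq p\,2^{-k}\leq h,
\]
so $\mathbf{(A1)}$ and $\mathbf{(A2)}$ hold. Take $h_n=1/n$ and
$k_n=\lceil\log_2n\rceil$. With probability $1-\{1-1/(2k_n^2)\}^n\to1$, the
sample contains $k_n$. On this event $C_n\geq4^{k_n}/(2n)\geq n/2$, and so
$\widehat f_n\leq2/n$ everywhere. Thus $C_n$ does not tend to 1, and both
consistency and asymptotic normality fail.
\end{example}

\begin{example}[Triangular and CoM-Poisson kernels]
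Here $\alpha=1$. The triangular kernel with a fixed arm $a$ is proportional to
$(a+1)^h-|z-x|^h$ on the integers $z$ with $|z-x|\leq a$. This weight is at
least 1 at $z=x$ and is $\mathcal{O}(h)$ elsewhere, uniformly in $x$, so
$\mathbf{(A2)}$ holds.

The CoM-Poisson kernel on $\T=\mathbb{N}$, used as an illustration by
\citet{EKS22}, has the form $K_{x,h}(z)\propto\lambda^z/(z!)^{1/h}$ with
$\lambda=\lambda(x,h)$. For fixed $h$,
\[
\frac{K_{x,h}(x-1)\,K_{x,h}(x+1)}{K_{x,h}(x)^2}
=\Big(\frac{x}{x+1}\Big)^{1/h}\xrightarrow[x\to\infty]{}1.
\]
If $h=h_n$ and $\varepsilon_n<1$, then by (\ref{diagonal}) below the left side
is at most $\varepsilon_n^2/(1-\varepsilon_n)^2$. Hence
$\varepsilon_n\geq1/2$ for all $n$. Although this kernel satisfies the
pointwise conditions (\ref{DAK}) \citep[Proposition~3.1]{HSF20}, it does not
satisfy $\mathbf{(A1)}$ on the whole of $\mathbb{N}$. That case is therefore
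covered neither by the original theorems nor by ours.
\end{example}

\section{Proofs of results}\label{sec:Proofs}

\begin{proof}[Proof of Proposition \ref{prop:key}]
By (\ref{eps}) and Markov's inequality,
\begin{equation}\label{markov}
\mathbb{P}\big(|Z_{x,h_n}-x|\geq k\alpha\big)\leq\frac{\varepsilon_n}{k^2},
\qquad x\in\T,\ k\geq1.
\end{equation}
In view of (\ref{sep}), the case $k=1$ reads
\begin{equation}\label{diagonal}
K_{x,h_n}(x)\geq1-\varepsilon_n.
\end{equation}
Now fix $z\in\T$. By (\ref{sep}), the points of $\T$ on each side of $z$ can
be listed by increasing distance from $z$, and the $k$th such point $x$
satisfies $|z-x|\geq k\alpha$. For this $x$, (\ref{markov}) gives
$K_{x,h_n}(z)\leq\varepsilon_n/k^2$. Adding up the two sides and the term
$K_{z,h_n}(z)\leq1$, we get
\begin{equation}\label{column}
\sum_{x\in\T}K_{x,h_n}(z)\leq1+2\sum_{k\geq1}\frac{\varepsilon_n}{k^2}
\leq1+4\varepsilon_n.
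\end{equation}

Averaging (\ref{column}) over $z=X_1,\ldots,X_n$ gives
$C_n\leq1+4\varepsilon_n$. Keeping only the terms with $X_i=x$ in
$\widetilde f_n(x)$ and using (\ref{diagonal}) gives
$\widetilde f_n(x)\geq(1-\varepsilon_n)f_{0,n}(x)$, and summing over $x$ gives
$C_n\geq1-\varepsilon_n$. This proves (\ref{boundC}), and also
\[
\widehat f_n(x)\geq\frac{1-\varepsilon_n}{1+4\varepsilon_n}\,f_{0,n}(x)
\geq(1-5\varepsilon_n)f_{0,n}(x),\qquad x\in\T.
\]
Since $\widehat f_n$ and $f_{0,n}$ both have total mass 1, it follows that
\[
-5\varepsilon_n\leq\widehat f_n(x)-f_{0,n}(x)
=\sum_{y\in\T\setminus\{x\}}\big\{f_{0,n}(y)-\widehat f_n(y)\big\}
\leq5\varepsilon_n\sum_{y\in\T\setminus\{x\}}f_{0,n}(y)\leq5\varepsilon_n,
\]
which is (\ref{boundf}). Finally, under $\mathbf{(A1)}$ we have
$\varepsilon_n\to0$, and (\ref{boundC}) gives
$\E[(C_n-1)^2]\leq16\varepsilon_n^2$ for large $n$.
\end{proof}

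\begin{proof}[Proof of Theorem \ref{th:cons}]
By the strong law of large numbers, $f_{0,n}(x)\to f(x)$ almost surely. Since
$\varepsilon_n\to0$, (\ref{boundf}) shows that $\widehat f_n(x)$ has the same
limit.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:unif}]
For finite $\T$, (\ref{DAK}) implies $\mathbf{(A1)}$. Apply
Theorem~\ref{th:cons} at each of the finitely many points of $\T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:norm}]
By (\ref{eps}) and $\mathbf{(A2)}$, $\varepsilon_n=\mathcal{O}(h_n)$. So, by
(\ref{boundf}), for large $n$ the variables
$\sqrt n\{\widehat f_n(x)-f(x)\}$ and $\sqrt n\{f_{0,n}(x)-f(x)\}$ differ by
at most $5\sqrt n\,\varepsilon_n$, which tends to 0. As $nf_{0,n}(x)$ is
binomial with parameters $n$ and $f(x)$, the second variable converges in
distribution to $\mathcal{N}(0,f(x)\{1-f(x)\})$ by the de Moivre--Laplace
theorem (trivially if $f(x)\in\{0,1\}$). Hence so does the first.
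\end{proof}

\end{document}
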